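# Changing Metrics and Stable Hash Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Mahalanobis metric is learned online, the locality-sensitive hash keys that index a database have to follow it. One would like similar metrics to receive similar keys, regardless of the route the learner took between them. We determine how far this is possible. Let $\delta_1\ge\delta_2\ge\cdots$ be the absolute values of the logarithms of the eigenvalues of $A^{-1}B$. For any database of $n$ points, we assign hash functions to all metrics at once so that the expected fraction of hash values that differ between $A$ and $B$ is at most $(\sum_{i\le\log_2 n}\delta_i^2)^{1/2}$. We prove a matching lower bound for every spectrum and for arbitrary hash functions. If the hash functions may not depend on the database, the sum runs over all $d$ eigenvalues, and the answer is essentially the square root of the LogDet divergence. In particular, there are then two metrics that agree on all distances to within a factor $1+O(1/\sqrt d)$, yet disagree on a constant fraction of the hash values. This remains true when the search is allowed an approximation factor of $\exp(d^{\Omega(1)})$.

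## 1 Introduction

An online metric learner revises its distance function after every constraint, while a retrieval system built on top of it keeps answering queries. Jain, Kulis, Dhillon and Grauman [11] combine such a learner, LEGO, with locality-sensitive hashing (LSH). They move the hash functions along with the metric and search for the stored bits that have flipped since the last rebuild. When too many have flipped, they rebuild.

This design treats flipped bits as evidence that the metric has changed, and the evidence can be misleading. Under the update in [11], the learner can return to its initial metric with every bit complemented (Section 2.1). Likewise, two replicas that learn nearly the same metric need not hold similar tables. We therefore ask: *can hash functions be chosen so that similar metrics always receive similar keys, and what is the right meaning of "similar"?*

The natural guess is that two metrics are similar if they nearly agree on every distance, since LSH is only required to respect distances approximately. We show that this guess is wrong by a factor of $\Theta(\sqrt{\min(d,\log n)})$. Changes along different directions add up in squares, even when each is far too small to affect an approximate search. With $n$ known points, only the $\log_2 n$ largest changes count.

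We give two hashing rules, one independent of the database and one adapted to it (Theorems 2.2 and 2.5). For fixed LSH parameters, each is optimal in its class up to a constant factor, whatever the spectrum of the change (Theorem 3.2). We then ask whether a coarser approximation buys stability. For diagonal metrics it does. For full matrices and rules independent of the database, even a factor $\exp(d^{\Omega(1)})$ does not (Theorem 3.6).

### 1.1 Related Work

The hash updates in [11] are evaluated experimentally, with no bound on the number of flips. They use hyperplanes through the origin [5], which are sensitive to angles. If those hyperplanes are formed from the Cholesky factor, the perturbation bound in [8] implies that a bit flips with probability $O(\delta_1\log d)$. We study hashing for the learned *distance*, where the dependence on $d$ turns out to be exponentially worse. Other indexes for changing metrics keep a fixed clustering and recompute pruning bounds [18]. We know of no earlier lower bound for LSH under a changing Mahalanobis metric. Our requirement is a quantitative form of history independence [17].

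Our first rule combines the hash functions of [7] with correlated sampling [13, 15], and its analysis is routine. The second is a kernelized hash in the spirit of [14], and its stability bound is new. The lower bounds use the metric cotype inequality of Mendel and Naor [16]. Related square-root laws govern rounding in high dimensions [12] and replicable estimation [10]. Section 3.3 also borrows translation averaging [2], a shearing argument from the study of property (T) [19], and an ordering inequality from work on acyclic subgraphs [6, 9].

## 2 Stable Hashing

This section defines the problem, describes the two rules, and bounds the number of hash values they change.

### 2.1 Formulation and Algorithms

Metrics are given by $d\times d$ positive definite matrices, with $\|x\|_A=\sqrt{x^TAx}$. Logarithms are natural unless a base is shown. Let $\delta_1(A,B)\ge\cdots\ge\delta_d(A,B)$ be the numbers $|\log\lambda|$, as $\lambda$ ranges over the eigenvalues of $A^{-1}B$. Set $\delta_i=0$ for $i>d$, and define

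$$\Delta_k(A,B)=\Big(\sum_{i\le k}\delta_i(A,B)^2\Big)^{1/2}.$$

Thus $e^{\Delta_1}$ is the largest factor by which a squared distance changes. At the other extreme, the LogDet divergence $D_{ld}(A,B)=\mathrm{tr}(AB^{-1})-\log\det(AB^{-1})-d$ equals $(1+o(1))\Delta_d^2/2$ as $\Delta_1\to0$.

Fix an approximation factor $c>1$ and probabilities $p_1>p_2$, with *gap* $\gamma=p_1-p_2$. A *hashing rule* on a set $X\subseteq\mathbb R^d$ is a family of random variables $h_A(x)$, defined on one probability space and taking values in a countable set. For each $A$ and all $x,y\in X$, it must satisfy

$$\Pr[h_A(x)=h_A(y)]\ \begin{cases}\ge p_1&\text{if }\|x-y\|_A\le1,\\ \le p_2&\text{if }\|x-y\|_A\ge c.\end{cases}\tag{2.1}$$

A rule on a finite database $X$ may depend on $X$ in any way. An *oblivious* rule has $X=\mathbb R^d$ and is jointly measurable in $x$ and the randomness. We measure change by

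$$\mathrm{flip}(A,B)=\Pr[h_A(x)\ne h_B(x)],$$

where $x$ is a uniformly random database point. This quantity obeys the triangle inequality.

We next relate this model to the learner of [11]. Given a difference $z$ of two points and a target $y$, LEGO computes $\hat y=z^TA_tz$ and sets

$$A_{t+1}^{-1}=A_t^{-1}+\eta(\bar y-y)zz^T,\qquad \frac1{\bar y}=\frac1{\hat y}+\eta(\bar y-y),\tag{2.2}$$

where $\bar y=z^TA_{t+1}z>0$. The hash bits in [11] are the signs of $r^TG_tx$, for a random vector $r$ and a factorization $A_t=G_t^TG_t$. The factor is updated by multiplying it on the left by the stretch of ratio $\sqrt{\bar y/\hat y}$ along $G_tz$.

**Lemma 2.1.** *For any positive definite $P$, finitely many constraints with positive targets take the factor from $G_t$ to $PG_t$.*

*Proof.* Since $P$ is a product of $d$ stretches, it suffices to produce one stretch along a given vector $e$. Take $z=G_t^{-1}e$. The target $y=\bar y+(1/\hat y-1/\bar y)/\eta$ produces any desired $\bar y>0$. This target is positive when $\bar y$ is close to $\hat y$, uniformly for $\hat y$ in a compact subset of $(0,\infty)$. The image of $z$ stays parallel to $e$, so finitely many small steps give any ratio. □

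Every real matrix of positive determinant is a product of positive definite matrices [4] (see also [1]). For even $d$, a run can therefore end with $G_T=-G_0$. The metric is then unchanged, and every bit of every nonzero point has almost surely flipped.

The lemma also shows that one run can visit any finite set of metrics. Each of our lower bounds uses a finite set that does not depend on the rule. Hence they apply to schemes with memory, or with knowledge of the whole run, provided the guarantee is to hold between any two times.

Comparing only consecutive times is much easier. One can redraw the hash function whenever $\sum_t\Delta_1(A_t,A_{t+1})$ crosses a randomly shifted grid of spacing $\frac12\log c$. This distorts distances by at most $c^{1/4}$, and a step causes a redraw with probability at most $2\Delta_1/\log c$.

**The sampling rule.** Draw a unit-rate Poisson process of triples $(w,s,t)\in\mathbb R^d\times[0,\infty)^2$. Let $\phi_A$ be the density of $N(0,A)$. Among the triples with $s\le\phi_A(w)$, take the one with the least $t$, and call its first component $w_A$. Then $w_A\sim N(0,A)$. With a width $b>0$ and an independent uniform $U\in[0,1]$, set

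$$h_A(x)=\lfloor w_A^Tx/b+U\rfloor.\tag{2.3}$$

The collision probability is a strictly decreasing function of $\|x-y\|_A$ [7].

**The kernel rule.** For $X=\{x_1,\dots,x_n\}$, let $K_A$ be the matrix with entries $\exp(-\|x_i-x_j\|_A^2)$. Draw $r\sim N(0,I_n)$ once, and set

$$h_A(x_i)=\mathrm{sign}\big((K_A^{1/2}r)_i\big).\tag{2.4}$$

The columns of $K_A^{1/2}$ are unit vectors, and a random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. The collision probability is therefore $1-\frac1\pi\arccos\exp(-\|x_i-x_j\|_A^2)$. To hash a query, sample the Gaussian process with this kernel at the query point, conditioned on the values $K_A^{1/2}r$, and take the sign.

Both rules satisfy (2.1) for every $c>1$, with a gap independent of $d$ and $n$.

### 2.2 Analysis

Under the sampling rule, a small change of metric usually leaves the entire hash function intact.

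**Theorem 2.2.** *For all $A$ and $B$,*

$$\Pr[w_A\ne w_B]\le\min\Big(\sqrt{D_{ld}(A,B)},\ \Delta_d(A,B)/\sqrt2\Big).$$

*Proof.* The earliest triple under the graph of $\max(\phi_A,\phi_B)$ is uniformly distributed in that region, whose volume is at least 1. If it lies under both graphs, then $w_A=w_B$. Hence $\Pr[w_A\ne w_B]\le\|\phi_A-\phi_B\|_1$. The relative entropy of the two Gaussians is $D_{ld}(A,B)/2$, so Pinsker's inequality gives the first bound. For the second, choose coordinates with $A=I$, sum the first bound along $I,B^{1/J},B^{2/J},\dots,B$, and let $J\to\infty$. □

**Corollary 2.3.** *Fix a sequence of $T$ constraints, and let $L_{A^*}=\frac12\sum_t(z_t^TA^*z_t-y_t)^2$ be the loss of any $A^*\succ0$. During the run of LEGO, the function (2.3) is replaced at most $\sqrt{T(D_{ld}(A^*,A_0)+\eta L_{A^*}/2)}$ times in expectation.*

*Proof.* Put $y^*=z^TA^*z$. Expanding the divergences and using (2.2),

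$$D_{ld}(A^*,A_t)-D_{ld}(A^*,A_{t+1})-D_{ld}(A_{t+1},A_t)=\eta(\bar y-y)(\bar y-y^*)\ge-\tfrac\eta4(y^*-y)^2.$$

Sum over $t$, then apply Theorem 2.2 and the Cauchy–Schwarz inequality. □

With this rule the keys are always exact, and there is no need to search for flipped bits.

For the kernel rule we use the Araki–Yamagami inequality [3]: linear maps $Y,Y'$ from $\mathbb R^n$ to a Hilbert space satisfy

$$\|(Y^*Y)^{1/2}-(Y'^*Y')^{1/2}\|_F^2\le2\|Y-Y'\|_F^2.\tag{2.5}$$

It is thus enough to find two nearby systems of vectors with Gram matrices $K_A$ and $K_B$. The systems may depend on both metrics. We construct them by observing each point with noise and applying the change of metric around an estimate of that point. For the rest of this section, $n\ge2$ and $k=\lfloor\log_2n\rfloor$.

**Lemma 2.4.** *Let $B=(I+M^2)/2$, where $M$ is diagonal and $|M_{aa}-1|\le\epsilon_a$ for a nonincreasing sequence $\epsilon_a\ge0$. Then*

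$$\frac1n\|K_I^{1/2}-K_B^{1/2}\|_F^2\le\frac{17}2\sum_{a\le k}\epsilon_a^2.$$

*Proof.* Let $f_x\in L^2(\mathbb R^d)$ be the square root of the density of $N(x,I/4)$. Then $\langle f_x,f_y\rangle=e^{-\|x-y\|^2/2}$, and so $\|f_x-f_y\|\le\|x-y\|$.

For $z\in\mathbb R^d$, let $\hat x(z)$ be the nearest database point, with ties broken by index. Let $m(z)$ take its first $\min(k,d)$ coordinates from $z$ and the rest from $\hat x(z)$. Define vectors in $L^2(\mathbb R^d;L^2(\mathbb R^d))$ by

$$Y_i(z)=f_{x_i}(z)\,f_{x_i-m(z)},\qquad Y'_i(z)=f_{x_i}(z)\,f_{M(x_i-m(z))}.$$

The term $m(z)$ cancels in inner products within each system, so the Gram matrices are $K_I$ and $K_B$. Writing $z=x_i+g/2$ with $g\sim N(0,I)$, we have

$$\|Y_i-Y_i'\|^2\le\mathbb E\|(M-I)(x_i-m(z))\|^2\le\frac14\sum_{a\le k}\epsilon_a^2+\epsilon_k^2\,\mathbb E\|v\|^2,$$

where $v=\hat x(z)-x_i$.

The inequality $\|z-\hat x(z)\|\le\|z-x_i\|$ says that $\|v\|^2\le g^Tv$. So if $\|v\|^2>t$, then $g$ has inner product greater than $\sqrt t$ with one of $n-1$ fixed unit vectors. This has probability at most $\frac n2e^{-t/2}\le2^ke^{-t/2}$. Integrating gives $\mathbb E\|v\|^2\le2k\log2+2\le4k$.

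Since $k\epsilon_k^2\le\sum_{a\le k}\epsilon_a^2$, we obtain $\|Y_i-Y_i'\|^2\le\frac{17}4\sum_{a\le k}\epsilon_a^2$. Now apply (2.5). □

**Theorem 2.5.** *For every database of $n\ge2$ points and all $A,B$, the kernel rule satisfies*

$$\mathrm{flip}(A,B)\le\Delta_{\lfloor\log_2n\rfloor}(A,B).$$

*Proof.* The rule depends only on pairwise distances. We may therefore choose coordinates in which $A=I$ and $B$ is diagonal with $|\log B_{aa}|=\delta_a$.

Consider the path $B^{j/J}$, $0\le j\le J$. After rescaling the coordinates, each consecutive pair is $(I,B^{1/J})$. For large $J$, the matrix $M=(2B^{1/J}-I)^{1/2}$ satisfies $|M_{aa}-1|\le(1+o(1))\delta_a/J$. By Lemma 2.4, the columns of $K^{1/2}$ move by at most $3\Delta_k/J$ on average in each step.

As $J\to\infty$, the angle through which a column moves is $1+o(1)$ times this distance, uniformly over the steps. Each step thus has flip at most $(3+o(1))\Delta_k/(\pi J)$. Summing over the steps and using $3<\pi$ proves the theorem. □

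In particular, $\mathrm{flip}\le\sqrt{\min(d,\log_2n)}\,\Delta_1$. Neither the condition numbers of the metrics nor the spread of the data enters the bound.

## 3 Limits on Stability

We now show that neither rule can be improved by more than a constant factor. We assume nothing about the form of the hash functions.

### 3.1 Background: Metric Cotype

For a discrete random variable $h$ on a probability space $\Omega$, let $\Phi(h)\in L^2(\Omega;\ell_2)$ be the random standard basis vector indexed by $h$. Then

$$\langle\Phi(h),\Phi(h')\rangle=\Pr[h=h'],\qquad\|\Phi(h)-\Phi(h')\|^2=2\Pr[h\ne h'].$$

A hashing rule thus maps metrics into a Hilbert space. There, if short steps in all coordinates at once have little effect, so does a long step in a typical single coordinate. The following is a weighted form of the Hilbert space inequality of [16], with essentially the same Fourier proof.

**Lemma 3.1.** *Let $U_1,\dots,U_m$ be commuting unitary operators, and let $N_1,\dots,N_m$ be positive integers with $\sum_iN_i^{-2}\le1$. If $\|U_1^{\sigma_1}\cdots U_m^{\sigma_m}\psi-\psi\|\le\beta$ for all $\sigma\in\{-1,0,1\}^m$, then*

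$$\sum_iN_i^{-2}\,\|U_i^{N_i}\psi-\psi\|^2\le4\beta^2.$$

*Proof.* Let $\nu$ be the joint spectral measure of $\psi$ on $[-\pi,\pi)^m$, and put $S(\theta)=\sum_i\sin^2(\theta_i/2)$. Choose the $\sigma_i$ independently, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Averaging the squared hypothesis gives

$$\beta^2\ge2\int\Big(1-\prod_i\cos^2\frac{\theta_i}2\Big)d\nu\ge2\int(1-e^{-S})\,d\nu\ge\int\min(1,S)\,d\nu.$$

The sum to be bounded equals $4\int\sum_iN_i^{-2}\sin^2(N_i\theta_i/2)\,d\nu$. The integrand is at most 1. It is also at most $S$, because $|\sin N\theta|\le N|\sin\theta|$. □

### 3.2 A Matching Bound for Every Spectrum

The hard database is a hypercube, and the hard metrics only reweight its features.

**Theorem 3.2.** *Let $m\le d$ and $X=\{0,1\}^m\times\{0\}^{d-m}$. Let $\epsilon_1\ge\cdots\ge\epsilon_d\ge0$ and $E=(\sum_{i\le m}\epsilon_i^2)^{1/2}>0$. For every hashing rule on $X$, there are diagonal matrices $A,B$ with entries in $[1,c^2]$ such that $\delta_i(A,B)\le\epsilon_i$ for all $i$ and*

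$$\mathrm{flip}(A,B)\ge\frac{\gamma}{96\lceil4\log c/E\rceil}\ge\frac\gamma{480}\min\Big(1,\frac E{\log c}\Big).$$

*Proof.* Below, $i$ ranges over the indices $i\le m$ with $\epsilon_i>0$. All other diagonal entries are fixed at 1. Put $N_i=\lceil E/\epsilon_i\rceil$, so that $\frac14\le\sum_iN_i^{-2}\le1$.

Let $\mathbb T=\prod_i\mathbb Z_{2N_i}$, and write $|t_i|\in\{0,\dots,N_i\}$ for the cyclic distance from $t_i$ to 0. For $t\in\mathbb T$, define

$$A(t)_{ii}=c^{\,2\tau(|t_i|/N_i)},\qquad\tau(s)=\min\big(1,\max(0,2s-\tfrac12)\big).$$

Suppose that $|t_i|\le N_i/4$ or $|t_i|\ge3N_i/4$. This holds for a fraction $(2\lfloor N_i/4\rfloor+1)/N_i\ge\frac13$ of all $t$. Then each hypercube edge in direction $i$ has length 1 under one of $A(t)$ and $A(t+N_ie_i)$, and length $c$ under the other. By (2.1), the flip probabilities of its two endpoints sum to at least $\gamma$. These edges partition $X$, so

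$$\mathrm{flip}\big(A(t),A(t+N_ie_i)\big)\ge\gamma/2.$$

Give $\mathbb T\times X$ the uniform probability measure, let $\psi(t,x)=\Phi(h_{A(t)}(x))$, and let $U_i$ shift $t_i$ by one. We have shown that $\|U_i^{N_i}\psi-\psi\|^2\ge\gamma/3$. Any $\beta$ as in Lemma 3.1 therefore satisfies $\beta^2\ge\gamma/48$. It follows that for some $t$ and some $\sigma$ with entries in $\{-1,0,1\}$,

$$\mathrm{flip}\big(A(t),A(t+\sigma)\big)\ge\gamma/96.$$

The logarithms of the $i$th diagonal entries of these two matrices differ by at most $4\log c/N_i\le(4\log c/E)\epsilon_i$. Interpolate geometrically between the matrices in $\lceil4\log c/E\rceil$ equal steps. By the triangle inequality, one of the steps is the required pair. □

Taking $m=\min(d,\lfloor\log_2n\rfloor)$ matches Theorem 2.5 for databases of at most $n$ points. Taking $m=d$ matches Theorem 2.2 for oblivious rules.

The bound is linear in the gap, so it also covers long keys. Suppose that an index uses $\lceil1/p_1\rceil$ tables drawn from a rule with $p_2\le p_1/2$. Then some two metrics with $\Delta_1\le4\log c/\sqrt m$ differ in at least $|X|/192$ table entries in expectation.

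### 3.3 Large Approximation Factors

Theorem 3.2 weakens as $c$ grows, and for diagonal metrics this is unavoidable. Following the rounding idea of [12], put $\lambda=\log c$ and add to each $\log A_{ii}$ independent noise with density $\frac2\lambda\sin^2(\pi t/\lambda)$ on $[0,\lambda]$. This density has Fisher information $4\pi^2/\lambda^2$. The laws of the noisy matrices $\tilde A$ and $\tilde B$ are therefore within $2\pi\Delta_d/\lambda$ in $L^1$. Couple them by a Poisson process as before, and hash with (2.3) for $\tilde A$, using $b=c^{3/4}$. Since $A\preceq\tilde A\preceq cA$, the gap tends to 1 as $c\to\infty$, while $\mathrm{flip}\le2\pi\Delta_d/\log c$.

Full matrices behave differently. We extract a random frequency vector from the hash function. Locality sensitivity confines many of its coordinates to about $\log c$ scales, while stability under shears forces the coordinates to keep growing. We set up the construction and prove three lemmas before the theorem.

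Fix an oblivious rule with gap $\gamma$, and let $d$ be large. Put $N=\lfloor\sqrt d\rfloor$. For $a<b$, write $S_{ab}(t)=I+te_ae_b^T$. Let $\Sigma$ consist of all products of shears $S_{ab}(\pm4/N)$ over disjoint pairs $\{a,b\}$. The group $\Gamma$ generated by $\Sigma$ is upper unitriangular, hence nilpotent and amenable. So there is a finite nonempty set $F\subset\Gamma$ with

$$|sF\,\triangle\,F|\le\frac{\gamma^2}{1152}|F|\qquad\text{for all }s\in\Sigma.$$

Put $A_u=u^Tu$. For $s\in\Sigma$ we have $\|s^{\pm1}\|\le1+4/N$, and therefore

$$\Delta_1(A_u,A_{su})\le8/N\le9/\sqrt d.\tag{3.1}$$

Choose a cube $Q$ so large that $|Q\cap(Q-v)|\ge(1-\gamma/12)|Q|$ whenever $\|v\|_{A_u}\le1$ for some $u\in F$. Measure flips with $x$ uniform in $Q$. Let $\omega$ be the largest value of $\mathrm{flip}(A_u,A_{su})$ with $s\in\Sigma$ and $u,su\in F$.

Let $\psi_u(x)=|Q|^{-1/2}1_Q(x)\Phi(h_{A_u}(x))$, and let $\hat\psi_u$ be its unitary Fourier transform in $x$. On $\Gamma\times\mathbb R^d$, define

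$$\Psi(u,\xi)=|F|^{-1/2}\,1_F(u)\,\|\hat\psi_u(\xi)\|,\qquad(U_g\Psi)(u,\xi)=\Psi(g^{-1}u,\xi).$$

By Plancherel's theorem and the reverse triangle inequality, $\|\Psi\|=1$ and

$$\|U_s\Psi-\Psi\|^2\le\beta^2:=2\omega+\gamma^2/1152\qquad(s\in\Sigma).\tag{3.2}$$

Draw $(u,\xi)$ from the density $\Psi^2$, and set $\zeta=u^{-T}\xi$.

**Lemma 3.3.** *Let $\mathcal I=[\gamma^2/(48c),\,48/\gamma^2]$. For every $a$, $\Pr[|\zeta_a|\in\mathcal I]\ge\gamma/2$.*

*Proof.* Condition on $u$, and let $v=tu^{-1}e_a$, so that $\|v\|_{A_u}=|t|$ and $\xi^Tv=t\zeta_a$. By Plancherel's theorem,

$$\mathbb E\cos(t\zeta_a)=\frac1{|Q|}\int_{Q\cap(Q-v)}\Pr[h_{A_u}(x)=h_{A_u}(x+v)]\,dx.$$

This quantity lies in $[0,1]$. It is at least $p_1-\gamma/12$ for $|t|\le1$, and at most $p_2$ for $|t|\ge c$.

Averaging over a Cauchy variable $t$ of scale $\sigma$ turns the left side into $\mathbb Ee^{-\sigma|\zeta_a|}$. For such a variable, $\Pr[|t|>1]\le\sigma$ and $\Pr[|t|<c]\le c/\sigma$. With $\sigma_1=\gamma/12$ and $\sigma_2=12c/\gamma$, we get

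$$\mathbb E\big[e^{-\sigma_1|\zeta_a|}-e^{-\sigma_2|\zeta_a|}\big]\ge3\gamma/4.$$

The bracket is at most $\min(1,\ \sigma_2|\zeta_a|,\ 1/(\sigma_1|\zeta_a|))$, which is at most $\gamma/4$ when $|\zeta_a|\notin\mathcal I$. The claim follows. □

**Lemma 3.4.** *Let $W_{ab}$ be the event $|\zeta_b|<2|\zeta_a|$. For every $j\ge1$, $\sum_{a\le d-j}\Pr[W_{a,a+j}]\le3d\beta$.*

*Proof.* Let $g=S_{ab}(4)$ and $\rho_{ab}=\|U_g\Psi-\Psi\|$. Replacing $u$ by $gu$ replaces $\zeta_b$ by $\zeta_b-4\zeta_a$ and fixes $\zeta_a$. Hence $g$ shifts the disjoint events $\{|\zeta_b+4i\zeta_a|<2|\zeta_a|\}$, $i\in\mathbb Z$, by one index. Their probabilities $\mu_i$ tend to 0 as $i\to\pm\infty$, so

$$2\Pr[W_{ab}]=2\mu_0\le\sum_i|\mu_{i+1}-\mu_i|\le\|(U_g\Psi)^2-\Psi^2\|_1\le2\rho_{ab}.$$

The pairs $(a,a+j)$ split into two matchings according to the parity of $\lfloor a/j\rfloor$. Each has at most $d/2\le N^2$ pairs. Within a matching the shears $S_{ab}(4/N)$ commute, and their $N$th powers are $S_{ab}(4)$. By (3.2) and Lemma 3.1, the sum of $\rho_{ab}^2$ over a matching is at most $4N^2\beta^2$. Thus $\sum_a\rho_{a,a+j}^2\le8d\beta^2$, and the Cauchy–Schwarz inequality completes the proof. □

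**Lemma 3.5** (cf. [6, 9]). *If $q_1,\dots,q_d$ take at most $H$ distinct values, then*

$$\sum_{a<b}\frac{\mathrm{sgn}(q_b-q_a)}{b-a}\le\frac\pi2\,d\,\lceil\log_2H\rceil.$$

*Proof.* Relabel the values, in order, as integers in $[0,H-1]$. The left side is the sum of $1/(b-a)$ over all ordered pairs with $q_a<q_b$. Group these pairs by the leading binary digit in which $q_a$ and $q_b$ differ, and by their common prefix. Each group is a product $P\times P'$ of disjoint sets.

Hilbert's inequality states that $|\sum_{a\ne b}x_ay_b/(b-a)|\le\pi\|x\|\|y\|$. It bounds the contribution of a group by $\frac\pi2(|P|+|P'|)$. For a fixed digit the sets $P\cup P'$ are disjoint, so each digit contributes at most $\pi d/2$. □

**Theorem 3.6.** *Fix $\gamma>0$, let $d$ be sufficiently large, and let $c\le\exp(d^{\gamma/10})$. For every oblivious rule with gap $\gamma$, there are metrics $A,B$ and a cube $Q$ such that, for $x$ uniform in $Q$,*

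$$\Delta_1(A,B)\le\frac9{\sqrt d}\qquad\text{and}\qquad\Pr[h_A(x)\ne h_B(x)]\ge\frac{\gamma^2}{2304}.$$

*Proof.* By (3.1), it suffices to show that $\omega\ge\gamma^2/2304$. Suppose not. Then $\beta\le\gamma/24$.

Let $q_a=\lfloor\log_2|\zeta_a|\rfloor$, clipped to the range of values that this expression takes on $\mathcal I$, extended by one at each end. There are $H=\log_2c+O_\gamma(1)$ possible values. Outside $W_{ab}$ we have $q_b\ge q_a$, and the inequality is strict if $|\zeta_a|\in\mathcal I$. Therefore

$$\mathrm{sgn}(q_b-q_a)\ge1[\,|\zeta_a|\in\mathcal I\,]-2\cdot1[W_{ab}].$$

Lemmas 3.3 and 3.4 now give

$$\mathbb E\sum_{a<b}\frac{\mathrm{sgn}(q_b-q_a)}{b-a}\ge\sum_{j=1}^d\frac{(d-j)\gamma/2-6d\beta}{j}\ge d\Big(\frac\gamma4\log d-1\Big).$$

By Lemma 3.5, the left side is at most $d\big(\frac{\pi\gamma}{20\log2}\log d+O_\gamma(1)\big)$. Since $\pi/(20\log2)<0.23$, this is a contradiction for large $d$. □

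The pair in Theorem 3.6 has $D_{ld}(A,B)=O(1)$. Thus the bounds $\sqrt{D_{ld}}$ and $\sqrt d\,\Delta_1$ achieved by the sampling rule remain optimal, up to a constant, throughout this range of $c$.

**Conclusions:** The stability of hash keys is governed by the sum of squares of the logarithmic changes in the metric. For oblivious rules this is, to leading order, twice the LogDet divergence that regularizes the learner. Knowledge of an $n$-point database removes all but the $\log_2n$ largest terms, and in the worst case no more.

These results count changed hash values and do not settle running time. The function (2.3) takes $O(d)$ time to evaluate, but we do not give a polynomial-time method for selecting $w_A$. Hashing a query under the kernel rule reads the whole database, so its role is to show that Theorem 3.2 is tight. The runs that realize the lower bounds can also be exponentially long. We leave open whether efficient rules can match these bounds, and what is possible for short runs.
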